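# DISTRIBUTION-FREE LOWER PREDICTIVE BOUNDS UNDER AN UNKNOWN CENSORING HORIZON: EXACT LIMITS FOR DISCRETE COVARIATES VIA COLLISION CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lower predictive bound for a right-censored event time should cover with probability $1-\alpha$ at every sample size, and it should approach the conditional $\alpha$-quantile. If censoring is assumed only to be conditionally independent, these aims are known to conflict for continuous covariates. We determine what is achievable for continuous event times and discrete covariates, whose number of values may far exceed the sample size $n$. Suppose, for example, that the covariate is uniform on $n^\kappa$ values with $\kappa>1$, and that each censoring time exceeds the subject's $\alpha$-quantile with conditional probability at least $g\in(0,1)$. In the worst case over such censoring, the best quantile level that a distribution-free bound can approach is exactly
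$$\max\Big\{0,\;1-\frac{1-\alpha}{\tanh^2(k\,\mathrm{artanh}\sqrt g)}\Big\},\qquad k=\Big\lceil\frac1{\kappa-1}\Big\rceil .$$
We construct a bound that has finite-sample coverage under every conditionally independent law, and that attains this level when its covariate and survival models are consistent. The converse holds even if both models are exactly right. If the censoring model is also consistent, and censoring before the quantile is non-negligible, level $\alpha$ is attainable precisely when the number of covariate values is $o(n^2)$.

## 1 INTRODUCTION

Prediction from time-to-event data must contend with subjects who leave observation before their event. How long a subject can be followed usually depends on the covariates. Past the *censoring horizon* $\tau(x)$, the largest possible follow-up time at covariate value $x$, the data say nothing about the event time. A distribution-free guarantee must therefore account for covariate values with short horizons, including values that never occur in the sample.

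The DFT–cQRF paper (Anonymous, n.d.) puts this horizon at the center of conformal calibration. It seeks a bound that is valid in finite samples without a censoring model, and whose conformal correction vanishes when the quantile learner is consistent. Its finite-sample guarantee, however, is conditional on the test subject's event being observed. Its argument for the vanishing correction, around equation (A6), uses the population law of the score in place of the law among such subjects. We use none of its results, but take up its question: **when can both aims be met for the whole population, and what is the exact loss when they cannot?** We study discrete covariates, such as the diagnosis codes in that paper's health-record application.

### 1.1 Literature Review

Candès et al. (2023, Theorem 1) showed that, for continuous covariates, a bound valid under all conditionally independent laws must also cover the minimum of the event and censoring times. They recover sharper bounds from a known or estimated censoring mechanism, and Gui et al. (2024) add covariate-dependent cutoffs. Extensions to general right censoring include Davidov et al. (2025), Sesia and Svetnik (2025), Farina et al. (2025), and Si and Qiu (2025). Yang and Zhao (2026) and Mao (2026) treat other censored outcomes. With unknown covariate-dependent censoring, these guarantees are asymptotic or contain the unknown errors of fitted models. Robins and Ritov (1997) identified the underlying obstacle.

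Two works outside survival analysis are closest to ours. Lee and Barber (2021) showed that distribution-free intervals for a regression function can shrink only when the effective support size is below $n^2$, and built such intervals from repeated covariate values. The $n^2$ scale, and the use of repeats to check a fitted model, come from their work. Lee and Weidner (2021) bounded treatment effects by pooling a few subjects with equal covariates. Their bounds are polynomials in the propensity score and need no overlap. Our polynomial filters follow that idea, and our quadratic filter is theirs. Related work includes higher-order influence functions (Robins et al., 2008) and treatment-effect estimation with many categories (Zeng et al., 2024).

We also use standard tools from distribution testing: collision counts (Goldreich and Ron, 2000), splitting atoms into equal cells (Goldreich, 2016), and moment matching with Chebyshev polynomials (Raskhodnikova et al., 2009; Wu and Yang, 2019). To our knowledge, the exact limits below are new.

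### 1.2 Our Contributions

- **Finite-sample validity.** We calibrate arbitrary fitted models from ordinary right-censored data. Marginal coverage holds under conditional independence alone, with no positivity, smoothness, or model-error term (Theorem 1).

- **The exact cost of an unknown horizon.** For discrete covariates and continuous event times, the cost is governed by the largest $k$ for which many $k$-tuples of subjects share a covariate value. Given consistent covariate and survival models, our procedure attains the optimal quantile level in the worst case over censoring with a given positivity bound (Theorem 3). Theorem 2 gives the corresponding threshold for a prescribed limiting distribution of follow-up probabilities. The obstruction of Candès et al. corresponds to $k=1$, the first of infinitely many steps.

- **Two necessary and sufficient conditions for sharpness.** Let $p$ be the covariate mass function. With consistent covariate, survival, and censoring models, and with censoring bounded away from both extremes, validity and sharpness are compatible exactly when $n^2p(X)\to\infty$ in probability. Sharpness uniformly over censoring with a given positivity bound requires $p(X)\ge n^{-1-o_P(1)}$, and this suffices when the covariate and survival models are right (Theorem 4).

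## 2 METHODOLOGY AND ALGORITHM

**Preliminaries.** Let $T\ge0$ be the event time, $C\ge0$ the censoring time, and $X$ the covariate. We assume $T\perp C\mid X$ throughout. The data are $n$ independent copies of $O=(X,Y,\delta)$, where $Y=T\wedge C$ and $\delta=\mathbb 1\{T\le C\}$. Write
$$F(t\mid x)=1-S(t\mid x)=P(T\le t\mid X=x),\qquad G(t\mid x)=P(C>t\mid X=x),$$
and $Q_a(x)=\inf\{t\ge0:F(t\mid x)\ge a\}$. Thus $G(t\mid x)=0$ exactly when $t\ge\tau(x)$. Fix $\alpha\in(0,1)$ and put $s=1-\alpha$. An unsubscripted $(X,T)$ denotes an independent test subject.

A possibly randomized bound $\hat L$ is **valid** if, at each sample size,
$$P\{T\ge\hat L(X)\}\ge1-\alpha\quad\text{for every law with }T\perp C\mid X .$$
In asymptotic statements the law may change with $n$. The bound **reaches level** $a$ if $P\{\hat L(X)<Q_a(X)\}\to0$, and it is **sharp** if it reaches every $a<\alpha$. For continuous $F$, validity gives $EF(\hat L(X)\mid X)\le\alpha$. A valid and sharp bound therefore satisfies $E|F(\hat L(X)\mid X)-\alpha|\to0$.

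For discrete $X$ with mass function $p=p_n$, the **collision order** is $k\ge1$ if
$$n^kp(X)^{k-1}\xrightarrow{p}\infty \tag{1}$$
and
$$n^{k+1}p(X)^k=O_P(1).\tag{2}$$
For $X$ uniform on $\lceil n^\kappa\rceil$ values with $\kappa>1$, the collision order is $\lceil1/(\kappa-1)\rceil$.

A **filter** of degree $k$ is a member of
$$\Phi_k=\Big\{\phi(v)=\sum_{i=1}^kc_iv^i:\ \phi\le1\text{ on }[0,1]\Big\}.$$
Since $\phi(0)=0$, every filter satisfies $\phi(G(t\mid x))\le\mathbb 1\{t<\tau(x)\}$. For a probability measure $\pi$ on $[0,1]$ and for $g\in(0,1)$, define
$$\Gamma_k(\pi)=\sup_{\phi\in\Phi_k}\int\phi\,d\pi,\qquad g_k=\tanh^2(k\,\mathrm{artanh}\sqrt g).$$

**Methodology.** We bound coverage from below using subjects who share a covariate value. These subjects may be a vanishing fraction of the sample, so the procedure also checks that they represent the population. Fix $k\ge2$. There are five steps.

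**Step 1. Fit the Working Models.** Reserve $n_c=\lceil n/2\rceil$ subjects for calibration. On the remaining data $\mathcal D_{\rm train}$, fit by any methods:

- a covariate mass function $\hat p$;
- continuous distribution functions $\hat F(\cdot\mid x)=1-\hat S(\cdot\mid x)$ with $\hat F(0\mid x)=0$, whose quantiles are $\hat Q_a(x)$;
- optionally, a censoring model $\hat G$ with values in $[0,1]$. Otherwise set $\hat G\equiv1$.

**Step 2. Form Cells.** Put
$$N=n^{k/(k-1)},\qquad \xi=\sum_x\min\{\hat p(x),1/N\},\qquad K=\lceil N\sqrt\xi\,\rceil .$$
Give each value $x$ its own $\lfloor K\hat p(x)\rfloor$ cells, and add empty cells to make $K$ in total. Independently assign each calibration subject to a uniformly chosen cell of its covariate value, if that value has any. Let $\hat\sigma$ be the fraction assigned. Set
$$\rho=k^2K^{1-1/k}/n_c,\qquad\eta=\rho^{1/3},\qquad J=\lfloor\eta^{-1/2}\rfloor,\qquad\varepsilon=2(J+2)\eta .$$
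If $\varepsilon>\alpha$, return $\hat L\equiv0$.

**Step 3. Compute Collision Scores.** A *candidate* consists of a rational level $a\in(0,\alpha)$, an integer $R\ge1$, and filters $\phi_x(v)=\sum_ic_i(x)v^i$ of one of two kinds. Either $\phi_x$ is a fixed member of $\Phi_k$ with rational coefficients, or, for some integer $m\ge1$,
$$\phi_x(v)=1-\{1-v/\hat g(x)\}^2,\qquad\hat g(x)=\max\{\hat G(\hat Q_a(x)\mid x),1/m\}.\tag{3}$$
Let $W\ge1$ be a deterministic bound on $\sum_ii|c_i(x)|s^{-i}$. For (3), take $W=4m^2/s^2$. Put $t_l=\hat Q_{la/R}(x)$ for $0\le l\le R$, and define the residual
$$d_t(O)=\frac{1-\delta\,\mathbb 1\{Y\le t\}}{\hat S(Y\wedge t\mid x)}-1 .$$
The score of $k$ subjects with common covariate value $x$ is
$$h=(1-a)\sum_{i=1}^kc_i(x)\prod_{j=1}^i\frac{\mathbb 1\{Y_j>\hat Q_a(x)\}}{1-a}\;-\;4W\Big\{\frac2{Rs^2}+R\sum_{l=0}^Rd_{t_l}(O_1)\,d_{t_l}(O_2)\Big\}.\tag{4}$$
The first term estimates filtered coverage when $\hat S$ is right. The second charges for any error in $\hat S$. Since $|d_{t_l}|\le1/s$, we have $|h|\le B:=17WR^2/s^2$.

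Fix an enumeration $e=1,2,\dots$ of all candidates, with levels $a_e$, scores $h_e$, and bounds $B_e$.

**Step 4. Calibrate.** Summing over ordered tuples of distinct calibration subjects, define
$$U(h)=\frac{K^{k-1}}{n_c(n_c-1)\cdots(n_c-k+1)}\sum_{i_1,\dots,i_k}\mathbb 1\{i_1,\dots,i_k\text{ share a cell}\}\,h(O_{i_1},\dots,O_{i_k}).$$
Compute
$$\hat A=U(1),\qquad\hat\Delta=\{\hat A-k\hat\sigma+k-1+(k+4)\eta\}_+,$$
$$Z_e=U(h_e)-4\eta B_e-\hat\Delta-\sqrt{k\hat\Delta}.$$
Candidate $e\le J$ *passes* if $\hat A\le2$ and $Z_e\ge1-\alpha+\varepsilon$.

**Step 5. Construct the Lower Predictive Bound.** Let $\hat a$ be the largest level of a passing candidate, or $0$ if none passes. Return $\hat L(x)=\hat Q_{\hat a}(x)$.

---

**Algorithm 1** Collision calibration of order $k\ge2$

1. Fit $\hat p$, $\hat F$, and optionally $\hat G$ on the training data.
2. Assign calibration subjects to cells. If $\varepsilon>\alpha$, return $0$.
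3. For each $e\le J$, evaluate (4) on the $k$-tuples that share a cell.
4. Compute $\hat A$, $\hat\Delta$, and $Z_1,\dots,Z_J$.
5. Return the fitted quantile at the largest passing level, or $0$ if there is none.

---

For order $k=1$ we use split conformal prediction for $Y$ (Vovk et al., 2005). Take the $\lfloor\alpha(n_c+1)\rfloor$-th smallest calibration value of $\hat F(Y_i\mid X_i)$, interpreted as $0$ if the index is $0$. Let $\hat a$ be its minimum with $\alpha$, and return $\hat Q_{\hat a}$.

## 3 THEORETICAL RESULTS

We first give four propositions. Two justify the procedure, and two describe what no procedure can exclude. The regularity conditions and all proofs are in the appendices.

**Proposition 1.** *Fix the training data, a candidate, and a value $x$. Put $L=\hat Q_a(x)$ and $\zeta=\sup_{t\le L}|\hat F(t\mid x)-F(t\mid x)|$. Let $\theta(x)$ be the mean of (4) for $k$ independent subjects with covariate $x$. Then*
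$$0\le S(L\mid x)\,\phi_x(G(L\mid x))-\theta(x)\le\frac{4W}{s^2}\Big(\frac2R+3R^2\zeta\Big).$$
*In particular, $\theta(x)\le S(L\mid x)$.*

The mean score thus never overstates coverage, however wrong the working models are.

**Proposition 2.** *Condition on training data for which $\varepsilon\le\alpha$. With probability at least $1-\varepsilon$, either $\hat A>2$, or*
$$Z_e\le P\{T>\hat Q_{a_e}(X)\mid\mathcal D_{\rm train}\}\quad\text{for all }e\le J .$$

The next statement belongs to the classical theory of moment problems (Karlin and Studden, 1966). We include a proof.

**Proposition 3.** *Let $k\ge1$.*

*(a) For every probability measure $\pi$ on $[0,1]$, there is another, $\pi'$, with the same first $k$ moments and $\pi'(\{0\})\ge1-\Gamma_k(\pi)$.*

*(b) For $g\in(0,1)$, some $\phi\in\Phi_k$ satisfies $\phi\ge g_k$ on $[g,1]$. Moreover, some probability measure $\pi^*$ on $[g,1]$, with an atom at $g$, satisfies $\Gamma_k(\pi^*)=g_k$.*

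For the lower bound, fix a mass function $p$, outcome laws $F(\cdot\mid x)$, and functions $0\le\ell(x)<L(x)<\infty$. Fix laws $\mu_x^-$ on $[0,\ell(x)]$ and $\mu_x^+$ on $(\ell(x),\infty)$. Draw $V_x\sim\pi_x$ independently over $x$, where $\pi_x$ is a law on $[0,1]$. Let $P_V$ be the conditionally independent law with the given $p$ and $F$, and with
$$C\mid X=x\ \sim\ (1-V_x)\mu_x^-+V_x\mu_x^+ .$$

**Proposition 4.** *Suppose $\int\min(v,1-v)\,d\pi_x(v)\ge b>0$ for all $x$. Let $k\ge1$, $M>0$, and $\mathcal R=\{x:n^{k+1}p(x)^k\le M\}$. Every valid bound, even one that observes all censoring times, satisfies for every $r\ge1$*
$$1-\alpha\le E\Big[\mathbb 1\{T\ge L(X)\}\big\{1-(1-\Gamma_k(\pi_X))\mathbb 1\{X\in\mathcal R\}\big\}\Big]+\frac Mr+b^{-r}E_VP_V\{\hat L(X)<L(X)\}.$$

The proof hides a fraction $1-\Gamma_k$ of the rare covariate values behind a horizon shorter than $L$.

**Theorem 1.** *For every order $k\ge1$, every sample size, and every choice of working models in Step 1, the bound of Section 2 is valid.*

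*Remark 1.* Theorem 1 needs only independent, identically distributed subjects with $T\perp C\mid X$. The covariate need not be discrete, and $\hat p$ may be wrong. Coverage refers to the whole population, including subjects whose event would be censored.

**Theorem 2.** *Assume (A1) and collision order $k\ge2$. Fix a rational $a\in(0,\alpha)$ and a probability measure $\pi$ on $[0,1]$ with $\pi((0,1))>0$. Consider sequences of censoring laws for which $G(Q_a(X)\mid X)$ converges in distribution to $\pi$.*

*(a) Suppose $(1-a)\Gamma_k(\pi)>1-\alpha$. Along every such sequence satisfying (L1), (L2), and $G(\hat Q_a(X)\mid X)-G(Q_a(X)\mid X)\xrightarrow{p}0$, the order-$k$ procedure has $P(\hat a\ge a)\to1$.*

*(b) Suppose $(1-a)\Gamma_k(\pi)<1-\alpha$. For every valid bound, there is such a sequence along which $\liminf_nP\{\hat L(X)<Q_a(X)\}>0$.*

*Remark 2.* The procedure does not know $\pi$. As $k$ grows, $\Gamma_k(\pi)$ increases from $\Gamma_1(\pi)=\int v\,d\pi$ to $\pi((0,1])$, as the filters $1-(1-v)^k$ show. The first value counts every subject censored before the bound as uncovered. The limit discounts only those covariate values for which follow-up past the bound is asymptotically impossible.

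For $g\in(0,1)$, let $\mathcal G_g$ consist of all censoring laws with $G(Q_\alpha(x)\mid x)\ge g$ for every $x$. Our main result follows.

**Theorem 3.** *Assume (A1), and put $\alpha_k=1-(1-\alpha)/g_k$ for $k\ge1$.*

*(a) Under (1), the order-$k$ procedure reaches every level $a\in(0,\alpha_k)$, along every sequence in $\mathcal G_g$ for which (L1) and (L2) hold.*

*(b) Under (2), for every $a$ with $\max(0,\alpha_k)<a\le\alpha$, every valid bound satisfies*
$$\liminf_{n\to\infty}\ \sup_{G\in\mathcal G_g}P\{\hat L(X)<Q_a(X)\}>0 .$$

*Consequently, at collision order $k$, the supremum of the levels that a valid bound can reach uniformly over $\mathcal G_g$ is exactly $\max(0,\alpha_k)$.*

*Remark 3.* The result holds separately for every sequence of covariate and outcome laws satisfying the assumptions. Part (b) includes procedures that use the true $p$ and $F$ as working models and observe every $C_i$. Part (a) uses only $(X_i,Y_i,\delta_i)$ and does not know $g$. Since $\alpha_k<\alpha$, even a perfect quantile learner needs, in the worst case, a correction that does not vanish.

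**Theorem 4.** *Assume (A1).*

*(a) Fix a sequence of censoring laws such that, for constants $b>0$ and $a_0\in(0,\alpha)$,*
$$G(Q_\alpha(x)\mid x)\ge b,\qquad G(Q_{a_0}(x)\mid x)\le1-b\qquad\text{for all }x .$$
*A valid bound that is sharp along this sequence exists if and only if $n^2p(X)\xrightarrow{p}\infty$. In that case the order-$2$ procedure is sharp under (L1)–(L3).*

*(b) Fix $g\in(0,1)$. A valid bound that is sharp uniformly over $\mathcal G_g$ exists if and only if $P\{p(X)<n^{-1-\gamma}\}\to0$ for every $\gamma>0$.*

*Remark 4.* The existence statements allow the working models to equal the true $p$ and $F$, and in (a) also the true $G$. Validity is still required under all laws. Doubly robust methods obtain asymptotic coverage from a correct outcome model alone. Theorem 4 shows the cost of insisting on finite-sample coverage. With $n^\kappa$ equally likely values and $1<\kappa<2$, correct covariate and outcome models do not guarantee sharpness, but adding a consistent censoring model does.

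## 4 EXAMPLES

**Uniform covariates.** Table 1 evaluates Theorem 3. The entries come from the formula and are not simulation results.

Table 1: Optimal level $\max(0,\alpha_k)$ for $\alpha=0.1$ and $n^\kappa$ equally likely covariate values.

| Range of $\kappa$ | $k$ | $g=0.2$ | $g=0.5$ | $g=0.8$ |
|---|---|---|---|---|
| $[2,\infty)$ | 1 | 0 | 0 | 0 |
| $[3/2,2)$ | 2 | 0 | 0 | 0.08875 |
| $[4/3,3/2)$ | 3 | 0 | 0.08163 | 0.09938 |
| $[5/4,4/3)$ | 4 | 0.02000 | 0.09688 | 0.09997 |

In every row, the probability that a given subject shares its covariate value with another tends to zero. Almost every observed stratum is a singleton, so a stratified Kaplan–Meier analysis is uninformative. The few repeats nevertheless certify nearly the oracle bound in the lower right of the table.

**Binary codes.** Let $X$ consist of $d$ independent binary features with success probabilities in $[c,1-c]$, for fixed $c>0$. Suppose its entropy is $(\kappa+o(1))\log n$, so that $d=O(\log n)$. The product of the empirical marginals satisfies (L1), because the sum of the marginal errors is $O_P(d/\sqrt n)$. Also $\operatorname{Var}\{\log p(X)\}=O(d)$, which gives $p(X)=n^{-\kappa+o_P(1)}$. Table 1 therefore applies in the interior of each range. The two thresholds of Theorem 4 occur at entropies $2\log n$ and $\log n$, to first order.

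## 5 LIMITATIONS AND FUTURE WORK

The efficiency results are asymptotic and concern discrete covariates. Algorithm 1 establishes attainability, but its constants are far too conservative for routine use, and we do not determine optimal rates of convergence. Its efficiency requires a covariate model that is accurate in ratio. Without one, the limits may differ. The converses rely on validity being required without a positivity assumption, which is what an unknown horizon means. Two-sided intervals and other forms of censoring are left for future work.

## REFERENCES

Anonymous (n.d.). Distribution-free lower predictive bounds for right-censored time-to-event data via hybrid quantile learning and DFT-adaptive conformal calibration. Manuscript.

Candès, E., Lei, L., and Ren, Z. (2023). Conformalized survival analysis. *J. R. Stat. Soc. B*, 85.

Davidov, H., Feldman, S., Shamai, G., Kimmel, R., and Romano, Y. (2025). Conformalized survival analysis for general right-censored data. *ICLR*.

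Farina, R., Tchetgen Tchetgen, E. J., and Kuchibhotla, A. K. (2025). Doubly robust and efficient calibration of prediction sets for censored time-to-event outcomes. Preprint.

Goldreich, O. (2016). The uniform distribution is complete with respect to testing identity to a fixed distribution. *ECCC*.

Goldreich, O., and Ron, D. (2000). On testing expansion in bounded-degree graphs. *ECCC*.

Gui, Y., Hore, R., Ren, Z., and Barber, R. F. (2024). Conformalized survival analysis with adaptive cut-offs. *Biometrika*, 111.

Karlin, S., and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Lee, S., and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. Preprint.

Lee, Y., and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*.

Mao, L. (2026). Conformal prediction for censored life history data. arXiv:2611.15724.

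Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 39.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16.

Sesia, M., and Svetnik, V. (2025). Doubly robust conformalized survival analysis with right-censored data. *ICML*.

Si, W., and Qiu, H. (2025). Training-set conditionally valid prediction sets with right-censored data. arXiv:2505.02213.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wu, Y., and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47.

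Yang, S., and Zhao, W. (2026). When does conformal calibration need censoring weights? Cause-of-failure prediction sets under competing risks. arXiv:2610.08602.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. Preprint.

# APPENDICES: TECHNICAL DETAILS

## A REGULARITY CONDITIONS

These conditions are used only for Theorems 2–4. Convergence in probability is over the training data and an independent $X$.

**(A1) Covariates and outcomes.** For each $n$, $X$ is discrete with mass function $p$, and each $F(\cdot\mid x)$ is continuous with $F(0\mid x)=0$.

**(L1) Covariate model.** $\sup_{x:p(x)>0}p(x)/\hat p(x)\xrightarrow{p}1$.

**(L2) Survival model.** $\zeta_\alpha(X):=\sup_{t\le Q_\alpha(X)}|\hat F(t\mid X)-F(t\mid X)|\xrightarrow{p}0$.

**(L3) Censoring model.** $\sup_{t\le Q_\alpha(X)}|\hat G(t\mid X)-G(t\mid X)|\xrightarrow{p}0$.

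Under (A1), $Q_a(x)$ is positive and strictly increasing in $a\in(0,1)$, and $P\{T\ge Q_a(X)\mid X\}=1-a$.

## B PROOFS OF PROPOSITIONS

***Proof of Proposition 1.*** Suppress $x$. For $t\le L$, put $u(t)=S(t)/\hat S(t)-1$ and $D(t)=E\,d_t(O)$. Let $\|D\|=\sup_{t\le L}|D(t)|$. The numerator of $d_t$ equals $\mathbb 1\{T>C\wedge t\}$, and on this event $Y\wedge t=C\wedge t$. Independence gives
$$D(t)=E\,u(C\wedge t).\tag{5}$$

**Step 1: The residuals control the survival error.** We show that
$$G(L)\,|u(L)|\le2\|D\|.\tag{6}$$
We may assume $G(L)>0$. Let $\mu$ be the law of $C$, let $G(t-)=P(C\ge t)$, and let $I(t)=\int_{[0,t)}u\,d\mu$. By (5), $D(t)=I(t)+G(t-)u(t)$.

On $[0,L)$ define $\nu(dt)=\mu(dt)/\{G(t-)G(t)\}$, the Stieltjes measure of $1/G$. Its total mass is $1/G(L-)-1$, and $\nu((t,L))=1/G(L-)-1/G(t)$. By Fubini's theorem,
$$\int_{[0,L)}D\,d\nu=\int_{[0,L)}u(t)\Big\{\frac1{G(L-)}-\frac1{G(t)}\Big\}\mu(dt)+\int_{[0,L)}\frac{u(t)}{G(t)}\mu(dt)=\frac{I(L)}{G(L-)}.$$
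Hence $|I(L)|\le\|D\|$. It follows that $G(L-)|u(L)|=|D(L)-I(L)|\le2\|D\|$, which proves (6).

**Step 2: A finite grid suffices.** For $t\le t'\le L$, monotonicity of $S$ and $\hat S$ gives
$$u(C\wedge t')-u(C\wedge t)\le\frac1{\hat S(C\wedge t')}-\frac1{\hat S(C\wedge t)}\le\frac1{\hat S(t')}-\frac1{\hat S(t)}.$$
We have $t_0=0$, $t_R=L$, and $\hat S(t_l)=1-la/R$. Therefore, for $t\in[t_{l-1},t_l]$,
$$D(t_l)-\frac1{Rs^2}\le D(t)\le D(t_{l-1})+\frac1{Rs^2}.$$
Using $|z|\le1/R+Rz^2$, we obtain
$$\|D\|\le\Pi:=\frac2{Rs^2}+R\sum_{l=0}^RD(t_l)^2.\tag{7}$$

**Step 3: Combine.** Write $v=G(L)$. Since $S(L)=(1-a)\{1+u(L)\}$ and $P(Y>L)=S(L)v$,
$$\theta=(1-a)\,\phi\big(v+v\,u(L)\big)-4W\Pi .$$
Both $v$ and $v+v\,u(L)$ lie in $[0,1/s]$, where $\phi$ is $W$-Lipschitz. Also $|\phi(v)|\le Wv$, because $\phi(0)=0$. By (6),
$$\big|(1-a)\phi(v+v\,u(L))-S(L)\phi(v)\big|\le2Wv|u(L)|\le4W\|D\|.$$
Together with (7), this yields
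$$0\le S(L)\phi(v)-\theta\le4W(\Pi+\|D\|).$$
Finally, (5) gives $\|D\|\le\zeta/s$, and $\zeta\le1$. Hence $\Pi+\|D\|\le s^{-2}(2/R+3R^2\zeta)$. $\square$

***Proof of Proposition 2.*** Condition on the training data. The assumption $\varepsilon\le\alpha$ implies $\eta<1/4$ and $\rho<1/64$. Let $w_j/K$ be the probability of assignment to cell $j$, and let $\langle\cdot\rangle$ denote the average over the $K$ cells. Put
$$\sigma=\langle w\rangle\le1,\qquad A=\langle w^k\rangle,\qquad\Delta=A-k\sigma+k-1 .$$
Then $E\hat\sigma=\sigma$, $E\hat A=A$, and $EU(h_e)=\langle w^k\theta_e\rangle$, where $\theta_e$ is evaluated at the covariate value of the cell.

**Step 1: Concentration.** Let $|h|\le B$. Two independent uniformly chosen $k$-tuples of distinct indices share exactly $c\ge1$ indices with probability at most $\binom kc(k/n_c)^c\le(k^2/n_c)^c$. The product of their summands vanishes unless all $2k-c$ subjects lie in one cell. That event has probability
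$$\sum_j(w_j/K)^{2k-c}\le\Big\{\sum_j(w_j/K)^k\Big\}^{2-c/k}=(AK^{1-k})^{2-c/k}.$$
Disjoint tuples are independent. All summands have the same mean, so each covariance is at most the expected product. Thus
$$\operatorname{Var}U(h)\le B^2\sum_{c=1}^k\rho^cA^{2-c/k}\le2\rho B^2(A\vee1)^2 .$$
Also $\operatorname{Var}\hat\sigma\le1/n_c\le2\rho$. By Chebyshev's inequality, each of the $J+2$ inequalities
$$|U(h_e)-\langle w^k\theta_e\rangle|\le\eta B_e(A\vee1)\ \ (e\le J),\qquad|\hat A-A|\le\eta(A\vee1),\qquad|\hat\sigma-\sigma|\le\eta\tag{8}$$
fails with probability at most $2\rho/\eta^2=2\eta$. They all hold with probability at least $1-\varepsilon$.

**Step 2: From collisions to the population.** For $w\ge0$,
$$w^k-kw+k-1=(w-1)^2\sum_{i=0}^{k-2}(k-1-i)w^i\ge(k-1)(w-1)^2 .$$
Hence $\Delta\ge(k-1)\langle(w-1)^2\rangle\ge0$. We also have $(w-w^k)_+\le(k-1)|w-1|$ and $A-\sigma=\Delta-(k-1)(1-\sigma)\le\Delta$. The Cauchy–Schwarz inequality now gives
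$$\langle(w-w^k)_+\rangle\le\sqrt{k\Delta},\qquad\langle(w^k-w)_+\rangle\le\Delta+\sqrt{k\Delta}.\tag{9}$$
Write $S_e(x)=S(\hat Q_{a_e}(x)\mid x)\in[0,1]$. By Proposition 1 and (9),
$$\langle w^k\theta_e\rangle\le\langle w^kS_e\rangle\le\langle wS_e\rangle+\Delta+\sqrt{k\Delta}\le ES_e(X)+\Delta+\sqrt{k\Delta}.$$

**Step 3: Combine.** Suppose (8) holds and $\hat A\le2$. Then $A\vee1\le4$, so $\Delta\le\hat\Delta$ and $U(h_e)-4\eta B_e\le\langle w^k\theta_e\rangle$. The last display gives $Z_e\le ES_e(X)$. $\square$

***Proof of Proposition 3.*** (a) Write $\Gamma=\Gamma_k(\pi)\in[0,1]$. On polynomials of degree at most $k$, define
$$\mathcal Lf=\int f\,d\pi-(1-\Gamma)f(0).$$
Suppose $f\ge0$ on $[0,1]$. If $f(0)=0$, then clearly $\mathcal Lf\ge0$. If $f(0)>0$, then $1-f/f(0)\in\Phi_k$, and again $\mathcal Lf\ge0$.

A positive functional on a subspace of $C[0,1]$ containing the constants extends to a positive functional on $C[0,1]$. Hence $\mathcal L$ is integration against a positive measure $\nu$ of mass $\mathcal L1=\Gamma$. Adding mass $1-\Gamma$ at $0$ to $\nu$ gives $\pi'$.

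(b) Let $\mathsf T_k$ be the Chebyshev polynomial of the first kind. Put
$$f(v)=\mathsf T_k\Big(\frac{1+g-2v}{1-g}\Big),\qquad H=f(0)=\cosh(2k\,\mathrm{artanh}\sqrt g).$$
Then $(H-1)/(H+1)=g_k$. We have $|f|\le1$ on $[g,1]$ and $f\ge1$ on $[0,g]$. Therefore $\phi=(H-f)/(H+1)$ lies in $\Phi_k$ and is at least $g_k$ on $[g,1]$.

Let $g=z_0<\dots<z_k=1$ be the points of $[g,1]$ with $f(z_i)=(-1)^i$. Lagrange interpolation gives, for every polynomial $\psi$ of degree at most $k$,
$$\psi(0)=\sum_{i=0}^k(-1)^i\omega_i\psi(z_i),\qquad\omega_i=\prod_{j\ne i}\frac{z_j}{|z_j-z_i|}>0 .$$
Taking $\psi=1$ and $\psi=f$ shows that the even-indexed $\omega_i$ sum to $(H+1)/2$ and the odd-indexed ones to $(H-1)/2$.

Let $\pi^*$ put mass $2\omega_i/(H+1)$ at each even-indexed $z_i$. For $\psi\in\Phi_k$ we have $\psi(0)=0$, so
$$\int\psi\,d\pi^*=\frac2{H+1}\sum_{i\text{ odd}}\omega_i\psi(z_i)\le g_k .$$
The filter $\phi$ gives the reverse inequality for $\Gamma_k(\pi^*)$. $\square$

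***Proof of Proposition 4.*** Draw $V'_x$ independently over $x$, from the measure $\pi_x'$ of Proposition 3(a) if $x\in\mathcal R$, and from $\pi_x$ otherwise. Define $P'_{V'}$ like $P_{V'}$, with one change. At each $x\in\mathcal R$ with $V'_x=0$, replace $T$ by $T\wedge\{\ell(x)+L(x)\}/2$. At these values $C\le\ell(x)$, so the change does not affect $(Y,\delta,C)$. Conditional independence is preserved.

Let $\mathbb P$ and $\mathbb P'$ be the joint laws of the sample and test subject, averaged over $V$ and $V'$ respectively. Validity under each $P'_{V'}$ implies
$$1-\alpha\le\mathbb P'\{T\ge L(X)\}+\mathbb P'\{\hat L(X)<L(X)\}.$$
At a changed value we have $T<L(x)$. The first probability is therefore at most the expectation in the proposition.

For the second probability, let $E_i=\mathbb 1\{C_i>\ell(X_i)\}$ for $i\le n$. The covariates, including the test covariate, have the same law under $\mathbb P$ and $\mathbb P'$. Given the covariates and all $E_i$, so do the observations $(Y_i,\delta_i,C_i)_{i\le n}$. It remains to compare the laws of the $E_i$ given the covariates.

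These indicators are independent across distinct covariate values. Suppose $x$ occurs $m$ times in the sample. Under $\mathbb P$, a specified pattern with $j$ ones has probability
$$\int v^j(1-v)^{m-j}\,d\pi_x(v)\ge\int\min(v,1-v)^m\,d\pi_x(v)\ge b^m,$$
by Jensen's inequality. Its probability under $\mathbb P'$ is the same if $x\notin\mathcal R$. By moment matching, it is also the same if $m\le k$. In every other case the ratio is at most $b^{-m}$.

The likelihood ratio of the observations and test covariate is thus at most $b^{-\mathcal N}$, where $\mathcal N$ counts the sample subjects whose value lies in $\mathcal R$ and is shared by at least $k$ other sample subjects. Moreover,
$$E\mathcal N\le n\sum_{x\in\mathcal R}p(x)\,n^kp(x)^k\le M .$$
Splitting on $\{\mathcal N\le r\}$ and applying Markov's inequality gives
$$\mathbb P'\{\hat L(X)<L(X)\}\le M/r+b^{-r}\,\mathbb P\{\hat L(X)<L(X)\}.\qquad\square$$

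## C PROOFS OF THEOREMS

We begin with two observations and a lemma.

First, filters with rational coefficients are uniformly dense in $\Phi_k$ on $[0,1]$. Indeed, multiply a filter by $1-\gamma$ and perturb its coefficients by less than $\gamma$ in total.

Second, let $0<a<\alpha$. If $\zeta_\alpha(x)<\alpha-a$, then $\hat F(Q_\alpha(x)\mid x)>a$, and hence $\hat Q_a(x)\le Q_\alpha(x)$. Conditions (A1) and (L2) therefore give
$$P\{\hat Q_a(X)\le Q_\alpha(X)\}\to1,\qquad F(\hat Q_a(X)\mid X)\xrightarrow{p}a.\tag{10}$$
In particular, if $P(\hat a\ge a)\to1$, the procedure reaches every level below $a$.

**Lemma 1.** *Let $k\ge2$, and assume (A1), (L1), (L2), and (1). Fix a rational $a\in(0,\alpha)$ and one of the filter rules in Step 3. Suppose that, for a constant $c>1-\alpha$,*
$$(1-a)\,E\big[\phi_X(G(\hat Q_a(X)\mid X))\mid\mathcal D_{\rm train}\big]\ge c-o_P(1).$$
*Then $P(\hat a\ge a)\to1$.*

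*Proof.* Write $1+\lambda=\sup p/\hat p$, so that $\lambda\xrightarrow{p}0$. Since $\sum_x(\hat p-p)_+=\sum_x(p-\hat p)_+\le\lambda$, condition (1) gives
$$\xi\le\lambda+E\min\{1,1/(Np(X))\}\xrightarrow{p}0 .$$
Thus $K/N\to0$ and $\rho\le2k^2(K/N)^{1-1/k}\to0$ in probability. It follows that $\eta\to0$, $\varepsilon\to0$, and $J\to\infty$ in probability.

Let $m_x=\lfloor K\hat p(x)\rfloor$. Because $K\ge N\sqrt\xi$ and $\xi\le1$,
$$\sum_x\{\hat p(x)-m_x/K\}\le\sum_x\min\{\hat p(x),1/K\}\le\sqrt\xi .$$
When $m_x\ge1$, the ratio $z=K\hat p(x)/m_x$ lies in $[1,2]$, where $z^k\le1+2^k(z-1)$. Each cell of $x$ has $w\le(1+\lambda)z$. In the notation of the proof of Proposition 2, we obtain
$$1-\sigma\le(1+\lambda)\sqrt\xi,\qquad A\le(1+\lambda)^k(1+2^k\sqrt\xi).$$
Since $0\le\Delta=A-1+k(1-\sigma)$, we have $\sigma\to1$, $\Delta\to0$, and $A\to1$ in probability.

By (8), $\hat A\xrightarrow{p}1$ and $\hat\Delta\xrightarrow{p}0$. For each fixed candidate $e$, (9) gives
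$$\big|\langle w^k\theta_e\rangle-E[\theta_e(X)\mid\mathcal D_{\rm train}]\big|\le B_e\big(\Delta+2\sqrt{k\Delta}+1-\sigma\big)\xrightarrow{p}0 .$$
Hence $Z_e=E[\theta_e(X)\mid\mathcal D_{\rm train}]+o_P(1)$.

Take the candidate with the given level and filter, and with $R$ so large that $c-8W/(Rs^2)>1-\alpha$. Proposition 1, (L2), and (10) show that
$$Z_e\ge c-8W/(Rs^2)-o_P(1).$$
Here the error terms are bounded, so their conditional expectations also tend to zero in probability. This candidate passes with probability tending to one. $\square$

***Proof of Theorem 1.*** Let $k\ge2$, and condition on the training data. If $\varepsilon>\alpha$, the bound is zero and has coverage one.

Otherwise, on the event in Proposition 2, every passing candidate has coverage at least $1-\alpha+\varepsilon$. So does the zero bound, because $1-\alpha+\varepsilon\le1$. The test subject is independent of the data, so coverage is at least
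$$(1-\varepsilon)(1-\alpha+\varepsilon)\ge1-\alpha .$$

For $k=1$, note that $Y\ge\hat Q_a(X)$ if and only if $\hat F(Y\mid X)\ge a$. Exchangeability gives
$$P\{\hat F(Y\mid X)<\hat a\}\le\frac{\lfloor\alpha(n_c+1)\rfloor}{n_c+1}\le\alpha,$$
and $T\ge Y$. $\square$

***Proof of Theorem 2.*** (a) Choose a rational filter with $(1-a)\int\phi\,d\pi>1-\alpha$. The assumptions imply
$$E[\phi(G(\hat Q_a(X)\mid X))\mid\mathcal D_{\rm train}]\xrightarrow{p}\int\phi\,d\pi .$$
Now apply Lemma 1.

(b) Use Proposition 4 with
$$L=Q_a,\quad\ell=Q_a/2,\quad\mu_x^-=\mathrm{Unif}[0,\ell(x)],\quad\mu_x^+=\mathrm{Unif}(Q_\alpha(x),2Q_\alpha(x)),\quad\pi_x=\pi.\tag{11}$$
Then $G(Q_a(x)\mid x)=G(Q_\alpha(x)\mid x)=V_x$. With $b=\int\min(v,1-v)\,d\pi>0$, the proposition gives
$$1-\alpha\le(1-a)\big[1-\{1-\Gamma_k(\pi)\}P(X\in\mathcal R)\big]+\frac Mr+b^{-r}E_VP_V\{\hat L(X)<Q_a(X)\}.\tag{12}$$
Let $3\gamma=1-\alpha-(1-a)\Gamma_k(\pi)>0$. By (2), choose $M$ so that $P(X\notin\mathcal R)\le\gamma$ for all large $n$. Then choose $r\ge1$ with $M/r\le\gamma$. For large $n$,
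$$E_VP_V\{\hat L(X)<Q_a(X)\}\ge\gamma b^r.\tag{13}$$

It remains to select a realization of $V$. For each $j$, the moment $\sum_xp(x)V_x^j$ has mean $\int v^j\,d\pi$ and variance at most $\sum_xp(x)^2=Ep(X)$. This variance tends to zero by (2). On $[0,1]$, convergence of moments implies weak convergence. So there are sets of realizations, with probability tending to one, on which the law of $V_X$ tends to $\pi$ uniformly in the Lévy metric. By (13), for large $n$ each such set contains a realization with failure probability at least $\gamma b^r/2$. These realizations give the required sequence. $\square$

***Proof of Theorem 3.*** (a) Choose a rational $a'\in(a,\alpha_k)$. Then $a'<\alpha$ and $(1-a')g_k>1-\alpha$. By (10), $G(\hat Q_{a'}(X)\mid X)\ge g$ with probability tending to one.

If $k\ge2$, Proposition 3(b) and density provide a rational filter with $(1-a')\min_{[g,1]}\phi>1-\alpha$. Lemma 1 gives $P(\hat a\ge a')\to1$.

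If $k=1$, then $g_1=g$, and (10) gives
$$P\{\hat F(Y\mid X)\ge a'\mid\mathcal D_{\rm train}\}\ge(1-a')g-o_P(1).$$
Since $(1-a')g>1-\alpha$, Chebyshev's inequality shows that, with probability tending to one, fewer than $\lfloor\alpha(n_c+1)\rfloor$ calibration scores lie below $a'$. Again $P(\hat a\ge a')\to1$. In both cases the procedure reaches $a$, by (10).

(b) Use (11) with the measure $\pi^*$ of Proposition 3(b). Its atom at $g$ ensures $b>0$, and every realization of the censoring law lies in $\mathcal G_g$. We have $(1-a)\Gamma_k(\pi^*)=(1-a)g_k<1-\alpha$. The derivation of (13) applies to every $k\ge1$ and every $a\in(0,\alpha]$. Since a supremum is at least an average, the claim follows.

For the final assertion, take $\hat p=p$ and $\hat F=F$. The procedure is valid by Theorem 1, and (L1) and (L2) hold along every sequence in $\mathcal G_g$. Part (a) therefore holds uniformly over $\mathcal G_g$. Part (b) excludes all higher levels. $\square$

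***Proof of Theorem 4.*** (a) Suppose $n^2p(X)\xrightarrow{p}\infty$, and assume (L1)–(L3). Fix a rational $a\in(0,\alpha)$, and use the filter (3) with $1/m\le b$. By (L3) and (10),
$$G(\hat Q_a(X)\mid X)/\hat g(X)\xrightarrow{p}1 .$$
The filter is bounded and its value tends to one in probability. Lemma 1 with $c=1-a$ gives $P(\hat a\ge a)\to1$, so the procedure is sharp. Taking the true laws as working models proves existence.

Conversely, suppose a valid bound is sharp. Fix $a\in(a_0,\alpha)$ and $M>0$. Apply Proposition 4 with $k=1$, $\ell=Q_{a_0}$, and $L=Q_a$. Let $\mu_x^-$ and $\mu_x^+$ be the conditional laws of $C$ given $X=x$ and, respectively, $C\le\ell(x)$ or $C>\ell(x)$. Let $\pi_x$ be the point mass at $v_x=G(\ell(x)\mid x)\in[b,1-b]$.

Then $P_V$ is the given law, and $\Gamma_1(\pi_x)=v_x\le1-b$. Hence, for each fixed $r$,
$$1-\alpha\le(1-a)\big[1-b\,P\{n^2p(X)\le M\}\big]+M/r+o(1).$$
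Letting $n\to\infty$ and then $r\to\infty$ gives
$$\limsup_nP\{n^2p(X)\le M\}\le\frac{\alpha-a}{b(1-a)}.$$
Now let $a\uparrow\alpha$. Since $M$ was arbitrary, $n^2p(X)\xrightarrow{p}\infty$.

(b) Suppose a valid bound is sharp uniformly over $\mathcal G_g$. Fix $k\ge1$ and $a\in(0,\alpha)$. Inequality (12), with $\pi=\pi^*$ and $M=1$, reads
$$1-\alpha\le(1-a)\big[1-(1-g_k)P\{p(X)\le n^{-1-1/k}\}\big]+1/r+o(1).$$
Let $n\to\infty$, then $r\to\infty$, then $a\uparrow\alpha$. Since $g_k<1$, we get $P\{p(X)\le n^{-1-1/k}\}\to0$ for every $k$. This is the stated condition.

Conversely, the stated condition implies (1) for every $k$. Let $\hat L^{(k)}$ be the order-$k$ procedure with $\hat p=p$ and $\hat F=F$. Put $\beta_k=\alpha_k-1/k$, which is positive for large $k$ and tends to $\alpha$. For each such $k$, Theorem 3(a) gives
$$\sup_{G\in\mathcal G_g}P\{\hat L^{(k)}(X)<Q_{\beta_k}(X)\}\to0 .$$
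Choose $k_n\to\infty$ slowly enough that this supremum, at $k=k_n$, still tends to zero. Then $\hat L^{(k_n)}$ is valid by Theorem 1 and sharp uniformly over $\mathcal G_g$. $\square$
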